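# Optimal Randomized Additive Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding a random matrix of rank $r$ tends to repair the conditioning of an $n\times n$ matrix $A$ that has at most $k\le r$ small singular values. We determine, up to absolute constant factors, how well this can be done. If $\|A\|/\sigma_{n-k}(A)\le\gamma$, then a properly scaled product of two Gaussian matrices yields a condition number of order $\sqrt{k/(r-k+1)}\,(n+\gamma\sqrt{nr})$, whatever the $k$ trailing singular values are. For $r\le n/3$ we prove that no random matrix of rank at most $r$, drawn independently of $A$, does better. The two bounds also match in their dependence on the failure probability. We further show that Toeplitz factors, which have been observed to work in tests, fail exponentially on a fixed input, whereas subsampled Hadamard factors with a small Gaussian core nearly attain the optimum.

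## 1 Introduction

Pan, Qian and Zheng [PQZ12] study the map $A\Longrightarrow C=A+UV^T$, where $U$ and $V$ are $n\times r$ Gaussian matrices. Their basic result, Theorem 1.1, asserts that under proper scaling $C$ is likely to be well conditioned if $A$ has numerical nullity at most $r$. The Sherman–Morrison–Woodbury formula then reduces computations with $A$ to computations with $C$. That theorem does not say how small the condition number of $C$ is, how it depends on $r$, or whether other random matrices could serve better. We answer these three questions.

### 1.1 The class of inputs

All matrices are real, $\|\cdot\|$ is the spectral norm, and $\sigma_j(A)$ is the $j$th largest singular value. We write $\kappa(C)=\|C\|\,\|C^{-1}\|$, with $\kappa(C)=\infty$ for singular $C$. Throughout,
$$1\le k\le r\le n,\qquad \rho=n-k\ge1,\qquad d=r-k+1,\qquad \gamma\ge1 .$$
Let $\mathbb A_{n,k,\gamma}$ be the class of $n\times n$ matrices $A$ such that $\|A\|=1$ and $\sigma_\rho(A)\ge 1/\gamma$. Nothing is assumed about $\sigma_{\rho+1}(A),\dots,\sigma_n(A)$, so no gap in the spectrum is required.

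### 1.2 Optimal preconditioning: the basic theorem

Write
$$K=\sqrt{\frac{k}{r-k+1}}\;\bigl(n+\gamma\sqrt{nr}\bigr),\qquad \phi(t)=\begin{cases}1/t&\text{if } r>k,\\ (1+\ln t)/t&\text{if } r=k.\end{cases}$$

**Theorem 1.1.** *There are absolute constants $c_1,c_2>0$ such that the following holds for all $t\ge1$.*

*(i) Let $U$ and $V$ be independent standard Gaussian $n\times r$ matrices, conditioned on $\|U\|,\|V\|\le3\sqrt n$, and let*
$$\tau=\frac1{60\,(n+\gamma\sqrt{nr})}.\tag{1.1}$$
*Then for every $A\in\mathbb A_{n,k,\gamma}$ the matrix $C=A+\tau UV^T$ satisfies $0.85\le\|C\|\le1.15$ and*
$$\Pr\{\kappa(C)>tK\}\le c_1\phi(t).$$

*(ii) Let $n\ge12$ and $r\le n/3$, and let $P$ be any random $n\times n$ matrix of rank at most $r$. Then there is a fixed matrix $A\in\mathbb A_{n,k,\gamma}$ such that*
$$\Pr\{\kappa(A+P)>tK\}\ge c_2\phi(t).$$

Without the conditioning, the tail bound in (i) holds with the extra term $2e^{-n/2}$.

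Thus, in the range of (ii) and for a small failure probability $\delta$, the best condition number that can be guaranteed has order $K/\delta$ if $r>k$ and $K\ln(1/\delta)/\delta$ if $r=k$. The table compares this with the bound of Shah and Silwal [SS20], the strongest earlier one known to us.

| | Trailing singular values | Rank | Order of $\kappa(C)$ |
|---|---|---|---|
| [SS20, Theorem 1.2] | zero | $r=k$ | $nk\gamma/\delta^2$ |
| Theorem 1.1 | arbitrary | $r=k$ | $(n\sqrt k+\gamma k\sqrt n)\ln(1/\delta)/\delta$ |
| Theorem 1.1 | arbitrary | $r=2k$ | $(n+\gamma\sqrt{nk})/\delta$ |
| Theorem 1.1 | arbitrary | $r\ge2k$ | $(n\sqrt{k/r}+\gamma\sqrt{nk})/\delta$ |

One extra column removes the logarithm, and doubling the rank gains a factor $\sqrt k$. The term $\gamma\sqrt{nk}$ cannot be reduced by any further oversampling up to $r=n/3$.

### 1.3 Structured preprocessors

Section 1.4 of [PQZ12] reports that tests support an extension of its basic theorem to Gaussian Toeplitz factors, and leaves the proof open. We show that this extension is false. For one fixed orthogonal projector $A$ of nullity $k$, the condition number is at least $2^k$ divided by a polynomial in $n$, at every scale and for all $k\le r\le n/36$ (Corollary 5.1). In contrast, two subspace embeddings joined by an $r\times r$ Gaussian matrix come within a factor $O(\sqrt{r/k})$ of $K$ (Theorem 5.2).

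### 1.4 Organization of the paper and selective reading

Section 2 collects auxiliary results. Sections 3 and 4 prove parts (i) and (ii) of Theorem 1.1, and Section 5 treats structured preprocessors. These three sections can be read independently. In Section 6 we discuss related work and open questions.

## 2 Some definitions and basic results

### 2.1 Notation and Gaussian matrices

We write $|x|$ for the Euclidean norm of a vector, $M^+$ for the Moore–Penrose inverse, and $\Pi_{\mathcal S}$ for the orthogonal projector onto a subspace $\mathcal S$. "Gaussian" means that the entries are independent standard normal variables, unless a mean is specified. $\chi_p$ is the norm of a Gaussian vector of dimension $p$. The letters $c,c'$ denote positive absolute constants. We let $\mathcal N$ be the span of the last $k$ coordinate vectors $e_{\rho+1},\dots,e_n$.

**Fact 2.1** [DS01, Theorem II.13]. *A Gaussian $p\times q$ matrix $G$ satisfies $\mathbb E\|G\|\le\sqrt p+\sqrt q$ and $\Pr\{\|G\|>\sqrt p+\sqrt q+s\}\le e^{-s^2/2}$ for $s\ge0$.*

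**Fact 2.2.** *Let $H$ be a Gaussian $p\times q$ matrix, $p\le q$, and let $g$ be an independent Gaussian vector. Then $|H^+g|$ is distributed as $\chi_p/\chi_{q-p+1}$, with independent numerator and denominator. If $q>p$, then $\mathbb E|H^+g|\le2\sqrt{p/(q-p+1)}$.*

*Proof.* By rotation invariance we can replace $g$ by $|g|e_1$. The number $1/|H^+e_1|$ is the distance from the first row of $H$ to the span of the other rows. Finally, $\mathbb E\chi_2^{-1}=\sqrt{\pi/2}$ and $\mathbb E\chi_m^{-2}=1/(m-2)$ for $m>2$. ∎

### 2.2 Small denominators

**Lemma 2.1.** *Let $v$ be a Gaussian vector with mean $\mu$, and fix a scalar $a$, a vector $w$ and $t>0$. Then*

*(a) $\Pr\{|w|>t\,|a+w^Tv|\}\le1/t$,*

*(b) $\Pr\{|a|>t\,|a+w^Tv|\}\le2(1+|\mu|)/t$.*

*Proof.* We may assume that $w\ne0$. The density $f$ of $Z=w^Tv/|w|$ satisfies $f(z)\le0.4$ and $|z|f(z)\le0.25+0.4|\mu|$. The first bound gives (a). In (b) we may assume that $t>2$ and $a\neq0$. The event is $|Z-z_0|<|z_0|/t$ for $z_0=-a/|w|$. On this interval $|z|\ge|z_0|/2$, so its probability is at most $4(0.25+0.4|\mu|)/t$. ∎

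**Lemma 2.2** (cf. [SST06]). *If a Gaussian vector $g$ is independent of a random matrix $X$ and an event $E$ jointly, then*
$$\Pr\{\|X\|>t,\ E\}\le2\Pr\{|Xg|>t/2,\ E\}.$$

*Proof.* Given $X$, we have $|Xg|\ge\|X\|\,|Z|$ for a standard normal $Z$, and $\Pr\{|Z|\ge1/2\}>1/2$. ∎

We use the following identities, valid for every square matrix $M$:
$$\begin{gathered}\det(M+uv^T)=\det M+v^T\operatorname{adj}(M)u,\\ \operatorname{adj}(M+uv^T)u=\operatorname{adj}(M)u,\qquad v^T\operatorname{adj}(M+uv^T)=v^T\operatorname{adj}(M).\end{gathered}\tag{2.1}$$

**Lemma 2.3.** *Let $C=M+LG^TR$, where $M\in\mathbb R^{n\times n}$, $L\in\mathbb R^{n\times r}$ and $R\in\mathbb R^{m\times n}$ are fixed and $G$ is a Gaussian $m\times r$ matrix.*

*(a) If $L^T$ is injective on $\ker M^T$ and $R$ is injective on $\ker M$, then $C$ is nonsingular with probability 1.*

*(b) If $C$ is nonsingular with probability 1, then $\Pr\{|RC^{-1}Ly|>t\}\le|y|/t$ for every fixed vector $y$ and $t>0$.*

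*Proof.* (a) By the SVD we may assume that $M=\operatorname{diag}(D,0)$, with $D$ nonsingular and the zero block of order $j$. Let $L_2$ consist of the last $j$ rows of $L$, and $R_2$ of the last $j$ columns of $R$. For $G^T=sL_2^+R_2^+$ we have $\det C=s^j(\det D+O(s))$. Hence $\det C$ is a nonzero polynomial in $G$.

(b) Assume that $|y|=1$ and put $v=Gy$. Then $C=C_0+(Ly)(R^Tv)^T$, where $C_0$ is independent of $v$. By (2.1),
$$RC^{-1}Ly=\frac{w}{\det C_0+w^Tv},\qquad w=R\operatorname{adj}(C_0)Ly .$$
Condition on $C_0$ and apply Lemma 2.1(a). ∎

### 2.3 Random subspaces and random orthogonal matrices

**Lemma 2.4.** *Let $\mathcal S$ be a uniformly random $p$-dimensional subspace of $\mathbb R^m$, and let $\mathcal T$ be a fixed $q$-dimensional one. Then $\mathbb E\|\Pi_{\mathcal T}\Pi_{\mathcal S}\|\le\sqrt{3/m}\,(\sqrt p+\sqrt q)$.*

*Proof.* Let $G=QH$ be the polar decomposition of a Gaussian $m\times p$ matrix. The factors are independent, the range of $Q$ is uniformly distributed, and $\mathbb EH=\alpha I$ for a scalar $\alpha$. We have $\mathbb E\operatorname{tr}H^2=mp$ and $\mathbb E\operatorname{tr}H^4=mp(m+p+1)\le3m^2p$. By Hölder's inequality,
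$$p\alpha=\mathbb E\operatorname{tr}H\ge(mp)^{3/2}(3m^2p)^{-1/2}=p\sqrt{m/3}.$$
Jensen's inequality and Fact 2.1 give $\alpha\,\mathbb E\|\Pi_{\mathcal T}Q\|\le\mathbb E\|\Pi_{\mathcal T}G\|\le\sqrt p+\sqrt q$. ∎

**Lemma 2.5.** *Let $\Theta$ be a $k\times k$ block of a Haar distributed orthogonal matrix of order $h>k$. Then for $u\ge1$,*
$$\Pr\bigl\{1/\sigma_k(\Theta)\ge u\sqrt{k(h-k)}\bigr\}\ge c/u .$$

*Proof.* Realize $\Theta$ as $G_1(G^TG)^{-1/2}$, where $G$ is a Gaussian $h\times k$ matrix with upper $k\times k$ block $G_1$ and lower block $G_2$. Let $a$ be a unit vector, determined by $G_1$, such that $|G_1a|=\sigma_k(G_1)$. Testing $\Theta$ on $(G^TG)^{1/2}a$ gives $\sigma_k(\Theta)\le\sigma_k(G_1)/|G_2a|$. Here $|G_2a|$ is distributed as $\chi_{h-k}$ and is independent of $G_1$.

Let $H$ consist of the first $k-1$ rows of $G_1$, let $g^T$ be its last row, let $v$ be a unit null vector of $H$, and put $Z=g^Tv$. Solving $G_1^Ty=v$ gives $|y|^2=(1+|(H^+)^Tg|^2)/Z^2$. The variable $Z$ is standard normal and independent of $|(H^+)^Tg|$, which by Fact 2.2 is distributed as $\chi_{k-1}/\chi_2$ (it is zero if $k=1$). Hence $1/\sigma_k(\Theta)$ stochastically dominates
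$$\chi_{h-k}\sqrt{1+\chi_{k-1}^2/\chi_2^2}\,\big/\,|Z|,$$
with four independent variables. The events $\chi^2_{h-k}\ge h-k$, $\chi^2_{k-1}\ge k-1$ and $\chi_2\le1$ have probabilities bounded below by absolute constants, and $\Pr\{|Z|\le1/u\}\ge1/(2u)$. ∎

## 3 Gaussian additive preconditioning

We prove a more detailed form of Theorem 1.1(i). Its part (a) allows any scale $\tau$.

**Theorem 3.1.** *Let $A$ be an $n\times n$ matrix with $\sigma_\rho(A)>0$, let $U,V$ be independent Gaussian $n\times r$ matrices, and let $C=A+\tau UV^T$ with $\tau>0$. Write*
$$\beta=\Bigl(\sum_{j\le\rho}\sigma_j(A)^{-2}\Bigr)^{1/2},\qquad K_1=\frac{\sqrt k/\tau+r\beta}{\sqrt d},\qquad K_2=\frac{\sqrt{k/d}}{\tau}.$$
*Then $C$ is nonsingular with probability 1, and the following bounds hold for $t\ge1$.*

*(a) $\Pr\{\|C^{-1}\|>tK_1\}\le108\,\phi(t)$.*

*(b) If $r>k$ and $\tau\le\sigma_\rho(A)/(60\sqrt{nr})$, then $\Pr\{\|C^{-1}\|>tK_2,\ \|U\|\le3\sqrt n\}\le80/t$.*

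Nonsingularity follows from Lemma 2.3(a). By Fubini's theorem it persists under the conditionings used below.

### 3.1 An estimate for a single right-hand side

The next lemma turns any solution of the underdetermined system $Ax_0+Uy_0=g$ into a bound on $C^{-1}g$. It never inverts a block of $C$, and this is why no spectral gap is needed.

**Lemma 3.1.** *Fix $A$, $U$ and $g=Ax_0+Uy_0$. Let $V$ be Gaussian with a mean $V_0$, where $\|V_0\|\le s$, and let $C=A+\tau UV^T$ be nonsingular with probability 1. Then for $t>0$,*
$$\Pr\{|C^{-1}g|>t\}\le\frac9t\Bigl(\frac{|y_0|}\tau+(\sqrt r+s)|x_0|\Bigr).$$

*Proof.* Replace $U$ by $\tau U$ and $y_0$ by $y_0/\tau$, so that $\tau=1$. If $x_0=0$, apply Lemma 2.3(b). Otherwise put
$$e=x_0/|x_0|,\qquad \Pi=I-ee^T,\qquad w=V^Te,\qquad x=C^{-1}g .$$
The vector $w$ is Gaussian, has a mean of norm at most $s$, and is independent of $\Pi V$.

We have $g=Cx_0+U(y_0-|x_0|w)$, and so $\Pi x=\Pi C^{-1}U(y_0-|x_0|w)$. Condition on $w$, apply Lemma 2.3(b) with $L=U$ and $R=\Pi$, and average over $w$. This gives
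$$\Pr\{|\Pi x|>t\}\le\bigl(|y_0|+(\sqrt r+s)|x_0|\bigr)/t .$$

Next write $C=C_1+(Uw)e^T$, where $C_1=A+UV^T\Pi$ is independent of $w$. Put $\Delta=\det C_1$ and $q^T=e^T\operatorname{adj}(C_1)U$. Since $Ax_0=C_1x_0$, identities (2.1) give
$$e^Tx=\frac{\Delta\,|x_0|}{\Delta+q^Tw}+\frac{q^Ty_0}{\Delta+q^Tw}.$$
Condition on $C_1$. By Lemma 2.1, the two terms exceed $t$ in absolute value with probabilities at most $2(1+s)|x_0|/t$ and $|y_0|/t$. Add the three bounds, each taken at $t/3$. ∎

### 3.2 Proof of Theorem 3.1 (part (a))

By orthogonal invariance assume that $A=\operatorname{diag}(A_1,A_2)$, where $A_1=\operatorname{diag}(\sigma_j(A))_{j=1}^\rho$. Put $B=A_1^{-1}$. Let $g$ be an independent Gaussian vector, and let $x=C^{-1}g$. For $U,V,g,x$ the subscripts 1 and 2 mark the first $\rho$ and the last $k$ rows. Define
$$y_0=U_2^+g_2,\qquad x_0=\binom{B(g_1-U_1y_0)}{0}.\tag{3.1}$$
Then $Ax_0+Uy_0=g$, regardless of $A_2$. Given $U_2$ and $g_2$, the vector $g_1-U_1y_0$ has covariance $(1+|y_0|^2)I$, so the conditional mean of $|x_0|$ is at most $\beta(1+|y_0|)$. By Lemma 3.1,
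$$\Pr\{|x|>t\mid U_2,g_2\}\le\frac9t\Bigl(\frac{|y_0|}\tau+\sqrt r\,\beta\,(1+|y_0|)\Bigr).\tag{3.2}$$

If $r>k$, then Fact 2.2 and the bounds $k,d\le r$ give
$$\mathbb E|y_0|\le2\sqrt{k/d},\qquad \mathbb E|x_0|\le\beta\,(1+\mathbb E|y_0|)\le3\beta\sqrt{r/d}.\tag{3.3}$$
Hence $\Pr\{|x|>tK_1\}\le27/t$.

If $r=k$, then $|y_0|$ is distributed as $\chi_k/|Z|$ for a standard normal $Z$. Averaging (3.2) over $\chi_k$ bounds the probability of $|x|>tK_1$, given $Z$, by $9(1+1/|Z|)/t$. For $t\ge1$ we have $\Pr\{|Z|\le1/t\}\le1/t$ and $\mathbb E(|Z|^{-1};\,|Z|>1/t)\le1+\ln t$.

So in both cases $\Pr\{|x|>tK_1\}\le27\phi(t)$. Lemma 2.2 now gives (a) for $t\ge2$, and the claim is trivial for $t<2$. ∎

### 3.3 Proof of Theorem 3.1 (part (b))

Keep the notation of Section 3.2. The assumption on $\tau$ implies that
$$30\,\tau\sqrt{nr}\,\|B\|\le\tfrac12,\qquad \tau\sqrt r\,\beta\le\tfrac1{60},\qquad \beta\le K_2/60.\tag{3.4}$$
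Let $\mathcal F$ be the span of $\mathcal N$ and the columns of $B(U_1\mid g_1)$, padded with $k$ zeros. This space depends only on $U$ and $g$, and $\dim\mathcal F\le r+1+k\le2r$. The first block of the equation $Cx=g$ reads
$$x_1=Bg_1-\tau BU_1V^Tx,\tag{3.5}$$
so $x\in\mathcal F$. Let $E$ be the event that $|V^Tz|\le10\sqrt r\,|z|$ for all $z\in\mathcal F$.

*The case where $E$ holds and $\|U\|\le3\sqrt n$.* By (3.4) and (3.5) we have $|x_1|\le|Bg_1|+|x|/2$. Therefore
$$|x|\le2|Bg_1|+2|x_2|.\tag{3.6}$$
Likewise the matrix $N=\tau V_1^TBU_1$ has norm at most $1/2$. Let $E_1$ denote the larger event $\|N\|\le1/2$, which depends only on $U_1$ and $V_1$. On $E_1$ define
$$y=\tau(I+N)^{-1}V_1^TBg_1,\qquad y'=U_2^+(g_2-U_2y),\qquad x'=\binom{B(g_1-U_1(y+y'))}{0}.$$
Then $Ax'+U(y+y')=g$ and $\tau V^Tx'=y-Ny'$. Consequently $g=Cx'+U(I+N)y'$, and
$$x_2=(0\mid I_k)\,C^{-1}U(I+N)y' .$$
Condition on $U$, $V_1$ and $g$, and apply Lemma 2.3(b) with $G=V_2$, $L=\tau U$ and $R=(0\mid I_k)$. After averaging we obtain
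$$\Pr\{|x_2|>t,\ E_1\}\le\frac{3}{2\tau t}\,\mathbb E(|y'|;E_1).$$

By (3.4), $\mathbb E(|y|;E_1)\le2\tau\sqrt r\beta\le1/30$. The matrix $U_2^+U_2$ projects onto a uniformly random $k$-dimensional subspace of $\mathbb R^r$, independent of $y$ and $E_1$. Hence
$$\mathbb E(|y'|;E_1)\le\mathbb E|y_0|+\sqrt{k/r}/30\le3\sqrt{k/d}.$$
Combine this with (3.6) and with $\mathbb E|Bg_1|\le\beta\le K_2/60$ to get
$$\Pr\{|x|>tK_2,\ E,\ \|U\|\le3\sqrt n\}\le19/t.\tag{3.7}$$

*The case where $E$ fails.* We need a bound proportional to $1/t$ here too, and obtain it by a change of measure. Fix $U$ and $g$. The unit spheres of $\mathbb R^r$ and $\mathcal F$ have $\frac14$-nets of sizes at most $9^r$ and $9^{2r}$. If $E$ fails, then $Z=q^TVp$ exceeds $s=5\sqrt r$ for some pair $p,q$ from these nets [V18, Corollary 4.2.13 and Lemma 4.4.1]. Now
$$\mathbf 1\{Z>s\}\le e^{-s^2/2}\,e^{sZ-s^2/2},$$
and the last factor is the density of the law of $V+sqp^T$ with respect to that of $V$. Apply Lemma 3.1 with $V_0=sqp^T$ and the vectors (3.1), and sum over the nets. Since $9^{3r}e^{-25r/2}\le e^{-5r}$, we get
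$$\Pr\{|x|>t,\ E^c\mid U,g\}\le\frac{9e^{-5r}}t\Bigl(\frac{|y_0|}\tau+6\sqrt r\,|x_0|\Bigr).$$
By (3.3) and (3.4), the expression in parentheses has mean at most $(2+0.3\sqrt r)K_2$. Therefore $\Pr\{|x|>tK_2,\ E^c\}\le1/t$. Add this to (3.7) and apply Lemma 2.2. ∎

### 3.4 Proof of Theorem 1.1 (part (i))

By Fact 2.1 the event $\|U\|,\|V\|\le3\sqrt n$ has probability at least $1-2e^{-n/2}\ge1/4$. On this event $\|\tau UV^T\|\le9n\tau\le0.15$.

If $r>k$, then the scale (1.1) satisfies the assumption of Theorem 3.1(b), and $K_2=60K$. If $r=k$, then $\beta\le\gamma\sqrt n$ gives $K_1\le61K$, and we use Theorem 3.1(a). Conditioning multiplies these probability bounds by at most 4. ∎

**Remark 3.1.** If $\gamma$ is unknown, take $\tau=1/(60n)$. Then $K_1\le60\sqrt{r/k}\,K$. So this choice is optimal as well when $r=O(k)$.

## 4 A lower bound for all preprocessors

Let $n\ge12$ and $r\le n/3$. Put
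$$\Sigma=\operatorname{diag}(1,\gamma^{-1},\dots,\gamma^{-1},0,\dots,0),$$
with $k$ zeros, and let $S,T$ be independent Haar distributed orthogonal matrices of order $n$.

**Theorem 4.1.** *For every fixed matrix $P$ of rank at most $r$ and every $t\ge1$,*
$$\Pr\{\kappa(S\Sigma T^T+P)>tK\}\ge c_2\phi(t).$$

The matrix $S\Sigma T^T$ always lies in $\mathbb A_{n,k,\gamma}$. Averaging over a random $P$ and applying Fubini's theorem therefore yields Theorem 1.1(ii).

### 4.1 Preliminary reductions

If $\operatorname{rank}P<k$, then the sum is singular. Otherwise we may assume that $\operatorname{rank}P=r$, because neither $K$ nor $\phi(t)$ decreases when $r$ decreases. Write $Q=S^TPT$ and $C=\Sigma+Q$. It suffices to estimate $\kappa(C)$.

The matrix $C$ is nonsingular with probability 1. Indeed, its determinant is analytic in $(S,T)$. It is nonzero when $Q$ is a nonnegative diagonal matrix whose last $k$ diagonal entries are positive. Changing the sign of the last column of $S$ or $T$ preserves $S\Sigma T^T$, so such a pair exists in every connected component.

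Let $\mathcal R$ be the range of $Q$, and let $E_0$ be the event $|\Pi_{\mathcal R}e_1|^2\le8/9$. Apply $C^T$ to the unit vector along $\Pi_{\mathcal R^\perp}e_1$ to see that $\|C\|\ge1/3$ on $E_0$. Since also $\|C\|\ge\|P\|-1$, we have
$$\|C\|\ge\tfrac14\max\{1,\|P\|\}\quad\text{on }E_0.\tag{4.1}$$

If $Cx\in\mathcal N$ and $z=Qx$, then applying $\Sigma^+$ and $\Pi_{\mathcal N}$ to $\Sigma x+z$ gives
$$x=\Pi_{\mathcal N}x-\Sigma^+z,\qquad Cx=\Pi_{\mathcal N}z.\tag{4.2}$$

### 4.2 The last column of the inverse

Define
$$\lambda(Q)=\frac{|C^{-1}e_n|}{|QC^{-1}e_n|},\qquad \Lambda=\frac1{60}\max\Bigl\{\gamma\sqrt{r/d},\ \frac{\sqrt{n/d}}{\|P\|}\Bigr\}.$$

**Lemma 4.1.** *We have $\Pr\{E_0,\ \lambda(Q)\ge\Lambda\}\ge1/8$. If $r=k$, then also $\Pr\{E_0,\ \lambda(Q)\ge s\Lambda\}\ge1/(8\pi s)$ for $s\ge1$.*

*Proof.* The space $\mathcal R$ depends only on $S$ and is uniformly distributed. The variable $|\Pi_{\mathcal R}e_1|^2+|\Pi_{\mathcal R}e_n|^2$ has mean $2r/n\le2/3$, so it is at most $8/9$ with probability at least $1/4$. Fix such an $S$; then $E_0$ holds. We may also assume that $\Pi_{\mathcal N}\mathcal R=\mathcal N$, since this has probability 1. Then the space
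$$\mathcal D=\{z\in\mathcal R:\ z_i=0\text{ for }\rho<i<n\}$$
has dimension $d$, and for $z\in\mathcal D$,
$$|\Sigma^+z|^2\ge\gamma^2(|z|^2-z_1^2-z_n^2)\ge\gamma^2|z|^2/9.\tag{4.3}$$
Define
$$\mathcal F=\Sigma^+\mathcal D\oplus\mathcal N,\qquad \mathcal K=\{x:Qx\in\mathcal D\},\qquad \mathcal L=\mathcal F\cap\mathcal K,\qquad \mathcal M=\mathcal K\cap(\ker Q)^\perp .$$
The spaces $\mathcal F,\mathcal K,\mathcal M$ have dimensions $r+1$, $n-k+1$ and $d$.

Given $S$, the law of $Q$ is invariant under right multiplication by orthogonal matrices. Hence $\mathcal K$ is uniformly distributed, and $\mathcal L$ is a uniformly random subspace of $\mathcal F$ of dimension $d+1$. Given $\mathcal K$ as well, the law of $Q$ remains invariant under the orthogonal matrices that preserve $\mathcal K$. So $\mathcal M$ is then uniformly distributed in $\mathcal K$.

By Lemma 2.4, the variables $\alpha_1=\|\Pi_{\Sigma^+\mathcal D}\Pi_{\mathcal L}\|$ and $\alpha_2=\|\Pi_{\mathcal M}\Pi_{\mathcal L}\|$ have means at most $5\sqrt{d/r}$ and $7\sqrt{d/n}$. With probability at least $1/2$, therefore,
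$$\alpha_1\le20\sqrt{d/r},\qquad \alpha_2\le28\sqrt{d/n}.\tag{4.4}$$

Let $x=C^{-1}e_n$ and $z=Qx$. By (4.2) we have $z\in\mathcal D$, $z\ne0$ and $x\in\mathcal L$. Using (4.3), we get
$$|z|\le3|\Sigma^+z|/\gamma\le3\alpha_1|x|/\gamma,\qquad |z|\le\|P\|\,\alpha_2|x| .$$
Together with (4.4), this proves the first claim.

Now let $d=1$. Then $\mathcal D$ is spanned by a unit vector $\hat z$, and $\mathcal L$ is a plane. Define $l_1,l_2\in\mathcal L$ by
$$\Pi_{\mathcal N^\perp}v=-(l_1^Tv)\,\Sigma^+\hat z,\qquad Qv=(l_2^Tv)\,\hat z\qquad(v\in\mathcal L).$$
Then $|l_1|\le3\alpha_1/\gamma$ and $|l_2|\le\|P\|\alpha_2$. So (4.4) implies $\min\{|l_1|,|l_2|\}\le1/\Lambda$. By (4.2), $l_1^Tx=l_2^Tx=\pm|z|$.

Given $S$ and $\mathcal K$, the vector $l_1$ is fixed. Right multiplication of $Q$ by a rotation of the plane $\mathcal L$ rotates $l_2$ and preserves $\alpha_1$ and $\alpha_2$. Thus the angle $\theta$ between $l_1$ and $-l_2$ is uniform on $[0,\pi]$ and independent of (4.4).

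Suppose that $\theta\le1/s$. The inner products of $x$ with $l_1$ and $-l_2$ have opposite signs, so $x$ is within the angle $\theta$ of both lines $l_1^\perp$ and $l_2^\perp$. Hence $|z|\le\theta\min\{|l_1|,|l_2|\}\,|x|\le|x|/(s\Lambda)$. ∎

### 4.3 Proof of Theorem 4.1

We apply to $Q$ an additional random rotation that leaves the product $Q\Sigma^+$ unchanged. It exhibits a block of a Haar matrix inside $C$, whose smallest singular value contributes a further factor $\sqrt{nk}$.

*Step 1: the rotation.* Choose a subspace $\mathcal J\subset\mathcal N^\perp$ of dimension $r+1$ that contains $e_1$ and the row space of $Q\Sigma^+$. It can be chosen as a function of $T$ alone. The space $\mathcal H=\mathcal J^\perp$ contains $\mathcal N$ and has dimension $h=n-r-1$, where $h-k\ge n/4$.

Given $(S,T)$, let $W$ be the identity on $\mathcal J$ and a Haar distributed orthogonal map on $\mathcal H$. Then $WQ$ has the same law as $Q$, and
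$$We_1=e_1,\qquad Q\Sigma^+W=Q\Sigma^+ .$$
In particular, $E_0$ holds for $WQ$ if and only if it holds for $Q$. It suffices to estimate the condition number of $C_W=\Sigma+WQ$.

*Step 2: test vectors.* Let $x\in C^{-1}\mathcal N$ and $z=Qx$, and put $x_W=\Pi_{\mathcal N}x-\Sigma^+Wz$. By (4.2) and Step 1,
$$Qx_W=z,\qquad C_Wx_W=\Pi_{\mathcal N}Wz .$$
The form of $\Sigma^+$ and the equality $(Wz)_1=z_1$ give
$$|x_W|^2=\psi(x)^2-\gamma^2|C_Wx_W|^2,\qquad \psi(x)^2:=|\Pi_{\mathcal N}x|^2+\gamma^2|z|^2-(\gamma^2-1)z_1^2.\tag{4.5}$$
The function $\psi\ge0$ does not depend on $W$.

By (4.2), the map $\Pi_{\mathcal H}Q$ is injective on $C^{-1}\mathcal N$. Choose an $n\times k$ matrix $X$, depending on $(S,T)$, whose columns span $C^{-1}\mathcal N$ and for which $Y=\Pi_{\mathcal H}QX$ has orthonormal columns. Let $\Theta$ consist of the last $k$ rows of $WY$. Given $(S,T)$, this matrix is distributed as in Lemma 2.5. For a unit vector $v$ and $x=Xv$ we have
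$$|z|\ge1,\qquad C_Wx_W=\binom{0}{\Theta v}.\tag{4.6}$$

*Step 3: two choices of $v$.* Let $a$ be a unit right singular vector of $\Theta$ for $\sigma=\sigma_k(\Theta)$. Let $b$ be a unit null vector of the first $k-1$ rows of $\Theta$. Resolve the signs and any ties uniformly at random. The law of $\Theta$ is right orthogonally invariant and does not depend on $(S,T)$. So, given $(S,T)$, each of $a$ and $b$ is uniform on the sphere, and $\sigma$ is independent of $(S,T,a)$.

For $v=a$, relations (4.5) and (4.6) yield
$$\|C_W^{-1}\|^2\ge\psi(Xa)^2/\sigma^2-\gamma^2.\tag{4.7}$$
For $v=b$, the vector $x_W$ is a nonzero multiple of $C_W^{-1}e_n$. Therefore
$$\lambda(WQ)=|x_W|/|z|\le\psi(Xb).\tag{4.8}$$

*Step 4: the tail.* The variables
$$\xi=\mathbf 1_{E_0}\,\psi(Xa)/\Lambda,\qquad \eta=1\big/\bigl(\sigma\sqrt{k(h-k)}\bigr)$$
are independent. Replacing $a$ by $b$ does not change the law of $\xi$. By (4.8) and Lemma 4.1, $\Pr\{\xi\ge1\}\ge1/8$, and for $r=k$ also $\Pr\{\xi\ge s\}\ge1/(8\pi s)$. Lemma 2.5 now gives, for $t\ge1$,
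$$\Pr\{\xi\eta\ge t\}\ge c\,\mathbb E\bigl(\min\{1,\xi/t\};\ \xi\ge1\bigr)=\frac ct\Bigl(\Pr\{\xi\ge1\}+\int_1^t\Pr\{\xi\ge s\}\,ds\Bigr)\ge c'\phi(t).$$

Suppose that $\xi\eta\ge t\ge120$. Then $E_0$ holds and $\psi(Xa)/\sigma\ge t\Lambda\sqrt{nk}/2$. This is at least $2\gamma$, because $\Lambda\ge\gamma/60$. So (4.7) gives $\|C_W^{-1}\|\ge t\Lambda\sqrt{nk}/4$, and by (4.1),
$$\kappa(C_W)\ge\frac{t\sqrt{nk}}{16}\,\Lambda\max\{1,\|P\|\}\ge\frac{t\sqrt{nk}}{16}\cdot\frac{\sqrt n+\gamma\sqrt r}{120\sqrt d}=\frac{tK}{1920}.$$
Replace $t$ by $2000t$ to complete the proof. ∎

## 5 Structured additive preprocessing

### 5.1 Toeplitz factors fail

**Theorem 5.1.** *Let $2\le k\le r\le n/3$. There is an orthogonal projector $A$ of nullity $k$, depending only on $n$ and $k$, such that*
$$\sigma_n(A+UV^T)\le\sqrt r\,(2\pi e\,r/n)^{k-1}\,\|U\|\,\|V\|$$
*for every $n\times r$ matrix $U$ and every Toeplitz $n\times r$ matrix $V$.*

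*Proof.* Put $m=k-1$. The vectors $x=(p(2\pi i/n))_{i=1}^n$, where $p$ is a real trigonometric polynomial of degree at most $m$, form a space of dimension $2m+1$. So it has a $k$-dimensional subspace $\mathcal S$ on which $x_1=\dots=x_m=0$. Let $A=I-\Pi_{\mathcal S}$.

Given $V$, choose a unit vector $x\in\mathcal S$ such that the first $m$ coordinates of $f=V^Tx$ vanish. This is possible because $m<k$.

Let $Z$ be the cyclic shift, $(Zy)_i=y_{i+1}$. Since $V$ is Toeplitz, $(V^TZy)_j=(V^Ty)_{j+1}$ whenever $y_1=0$ and $j<r$. Hence the $m$th forward differences of the sequence $f_1,\dots,f_r$ are coordinates of $V^T(Z-I)^mx$. The vector $x$ contains only frequencies of absolute value at most $m$, so these differences are bounded by $(2\pi m/n)^m\|V\|$.

Sum $m$ times, starting from $f_1=\dots=f_m=0$, to obtain
$$|f_j|\le\binom{j-1}{m}(2\pi m/n)^m\|V\|\le(2\pi e\,r/n)^m\|V\|.$$
Finally, $(A+UV^T)x=Uf$. ∎

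**Corollary 5.1.** *Let $2\le k\le r\le n/36$, and let $U,V$ be independent Toeplitz $n\times r$ matrices with independent standard normal diagonals. For the above $A\in\mathbb A_{n,k,1}$, with probability at least $1-2\delta$,*
$$\kappa(A+\tau UV^T)\ge\frac{\delta^2\,2^{k-2}}{n\,r^{3/2}}\qquad\text{for all }\tau>0 .$$

*Proof.* Let $C=A+\tau UV^T$. We have $\|C\|\ge\sigma_{r+1}(A)=1$ and $\|C\|\ge\tau\|UV^T\|-1$, so $\|C\|\ge\tau\|UV^T\|/2$.

The entry $(UV^T)_{11}$ is the inner product of two independent Gaussian vectors of dimension $r\ge2$. It is smaller than $\delta$ in absolute value with probability at most $\delta\sqrt{2/\pi}\,\mathbb E\chi_r^{-1}\le\delta$. By Markov's inequality for the Frobenius norms, $\|U\|\,\|V\|\le nr/\delta$ with probability at least $1-\delta$. Apply Theorem 5.1 and note that $2\pi e/36<1/2$. ∎

### 5.2 Subspace embeddings with a Gaussian core

Call a random $n\times r$ matrix $\Omega$ a *$(k,\delta)$-embedding* if it has two properties:

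- $\|\Omega\|\le3\sqrt{n/r}$ always;
- for each fixed subspace of dimension at most $k$, with probability at least $1-\delta$ we have $|z|/3\le|\Omega^Tz|\le3|z|$ for all $z$ in that subspace.

**Theorem 5.2.** *Let $\Omega_1,\Omega_2$ be $(k,\delta)$-embeddings and $G$ a Gaussian $r\times r$ matrix, all independent. Let $A\in\mathbb A_{n,k,\gamma}$ and $C=A+\tau\sqrt r\,\Omega_1G\Omega_2^T$, with $\tau$ as in (1.1). Then for $t\ge1$,*
$$\Pr\{\kappa(C)>t(n+\gamma\sqrt{nr})\}\le c/t+4\delta+e^{-r/2}.$$

*Proof.* The definition of an embedding is orthogonally invariant, so we may assume that $A$ is diagonal with nonincreasing nonnegative entries. Let $B=\operatorname{diag}(\sigma_1(A)^{-1},\dots,\sigma_\rho(A)^{-1},0,\dots,0)$ and $R=(0\mid I_k)$. Put
$$Z_1=(R\Omega_1)^+R,\qquad X_1=B(I-\Omega_1Z_1).$$
Suppose that $\Omega_1$ embeds $\mathcal N$ and that $\Omega_2$ embeds the range of $B\Omega_1Z_1$. This range has dimension at most $k$ and is independent of $\Omega_2$, so both conditions hold with probability at least $1-2\delta$. Then
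$$AX_1+\Omega_1Z_1=I,\qquad \|Z_1\|\le3,\qquad \|X_1\|\le10\gamma\sqrt{n/r},\qquad \|\Omega_2^TX_1\|\le30\gamma\sqrt{n/r}.$$
Symmetrically, with probability at least $1-2\delta$, there are $X_2,Z_2$ such that
$$X_2A+Z_2\Omega_2^T=I,\qquad \|Z_2\|\le3,\qquad \|X_2\Omega_1\|\le30\gamma\sqrt{n/r}.$$
Under these conditions $C$ is nonsingular with probability 1, by Lemma 2.3(a).

Except with probability $e^{-r/2}$ we have $\|G\|\le3\sqrt r$. Then $\|C\|\le1.45$, and the matrices
$$Y_1=Z_1-\tau\sqrt r\,G\Omega_2^TX_1,\qquad Y_2=Z_2-\tau\sqrt r\,X_2\Omega_1G$$
have norms at most $4.5$. They satisfy $CX_1+\Omega_1Y_1=I=X_2C+Y_2\Omega_2^T$. Hence
$$C^{-1}=X_1+X_2\Omega_1Y_1+Y_2\,(\Omega_2^TC^{-1}\Omega_1)\,Y_1 .$$
The first two terms have norms $O(\gamma\sqrt{n/r})$. Given $\Omega_1$ and $\Omega_2$, Lemmas 2.2 and 2.3(b) show that $\|\Omega_2^TC^{-1}\Omega_1\|>t/\tau$ with probability at most $4/t$. Rescaling $t$ completes the proof. ∎

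**Remark 5.1.** Let $n$ be a power of 2, let $k\ge2$, and let $4(\sqrt k+\sqrt{8\ln(kn)})^2\ln k\le r\le n$. By [T11, Theorem 3.1], the subsampled randomized Hadamard transform then gives a $(k,3/k)$-embedding. The resulting preprocessor uses $O(n+r^2)$ random parameters and multiplies a vector in $O(n\log n+r^2)$ flops. For the least admissible $r$ and $k\ge\ln n$, its scale $n+\gamma\sqrt{nr}$ exceeds $K$ by a factor $O(\sqrt{\ln k})$.

## 6 Related work, our progress, and further study

The problem and the qualitative form of Theorem 1.1(i) come from [PQZ12]. The proof there first treats a matrix of exact rank $\rho$ and then perturbs it, which requires the trailing singular values to be small. Pan and Zhao [PZ14] develop these estimates further and also consider subsampled Fourier preprocessors. For exact nullity $k=r$, Sifuentes, Gimbutas and Greengard [SGG14] give an explicit inverse of $C$ and a deterministic bound on its norm.

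Shah and Silwal [SS20] prove the probabilistic bound quoted in Section 1.2, for $k\le n/2$ and with an additional failure probability $e^{-cn}$. Their example showing that the factor $\delta^{-2}$ is needed has $U=V$. They treat extra columns as a further perturbation of a nonsingular matrix, and the resulting bound does not improve with oversampling. Perturbations of full rank are a separate subject; see [SST06] and the recent papers [CDDR26] and [HSW26].

We borrow several techniques. Testing the inverse on a Gaussian vector and reducing to a scalar small-ball estimate is the method of Sankar, Spielman and Teng [SST06]. The use of $U_2^+$ to profit from oversampling parallels [HMT11]. The test vector in Lemma 2.5 is in the spirit of [RV08], and passing from a random preprocessor to a random input is Yao's principle. A failure of circulant multipliers in a different problem, elimination without pivoting, appears in [PQY14].

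To our knowledge, the following are new: the bounds of Theorem 3.1 for all ranks and arbitrary trailing singular values, the lower bound for all preprocessors in Theorem 4.1, and the two results of Section 5.

Our constants are not optimized. Some restriction on $r$ in Theorem 1.1(ii) is necessary, because for $r=n$ the choice $P=2I$ gives $\kappa(A+P)\le3$. We do not determine the optimum for $n/3<r<n$. It is also natural to ask how much can be gained by letting $P$ depend on a few products with $A$, a case that our lower bound does not cover.
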